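# A SHORT PROOF OF CORRECTED BIAS AND VARIANCE FORMULAS FOR THE RATIO TYPE KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A kernel estimate of the density $f$ of a variate $Y$ can be adjusted with observations on a concomitant variate $X$ whose density $\psi$ is known. Ahmad and Singh (1985), cited below as AS, did this by the ratio method of survey sampling. Their main result, Theorem 1.1 of AS, gives the mean and variance of the resulting estimator $\hat f_R$.

Their proof expands $\hat f_R$ and $\hat f_R^2$ in the relative error $\delta$ of the denominator. It bounds the remainder through $E(1+\delta)^{-2}$, using a normal approximation. That expectation can be infinite, and the theorem read literally is false: with normal data and the Epanechnikov kernel, $E\hat f_R=\infty$ for every sample size. The statement therefore has to be corrected as well as proved.

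In Section 1 we obtain the mean and variance with all remainders displayed. We assume only the hypotheses of AS and $nh\to\infty$, where $h$ is the bandwidth, a condition they use implicitly. The random denominator is handled by one quadratic inequality, valid on the whole real line, and two mixed moments of sample means. The rest is Taylor's formula. The proof needs no series, normal approximation, negative moment or exponential bound, and it quotes no kernel expansion.

Under a tail condition, satisfied whenever $f$ and $\psi$ are bounded, it follows that the formulas of AS hold **if and only if** $nh^3\to\infty$ and small values of the denominator contribute $O(h/n)$ to the second moment.

In Section 2 we verify the last requirement, given $nh^3\to\infty$, in three cases:

- a truncated estimator, with any admissible kernel;
- $\hat f_R$ itself, with the uniform kernel;
- $\hat f_R$ itself, with the normal kernel and sub-Gaussian $X$.

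We also show by examples that neither this requirement nor the tail condition can be dropped.

The ingredients are classical. The linearization of a ratio is the one in Cochran (1977). Separating a rare event before using a Taylor bound goes back at least to Cramér (1946, §27.7), and splitting a kernel integral into near and far parts follows Parzen (1962). David and Sukhatme (1974) justified the usual ratio approximations in survey sampling. Doukhan and Lang (2009), extending Collomb (1977), obtained $L^p$ rates for weighted averages with nonnegative weights.

Closest to our Lemma 1.2 are two recent arguments. Branchini and Elvira (2024, Proposition S2.4) expand the inverse square of the denominator under a negative moment assumption. Seshadri and Pal Majumder (2026, Theorem 2.4) use a rare event and the boundedness of the ratio. Neither assumption holds in general here. Our contribution is the short route through inequality (1.7), which needs neither, and the corrected statement it yields. We know of no earlier rigorous proof of the formulas of AS.

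## 1. MOMENTS OF THE RATIO TYPE ESTIMATOR

### 1.1 ASSUMPTIONS AND NOTATION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$, with joint density $\beta$ and marginal densities $\psi$ and $f$. The following assumptions hold throughout.

- The bandwidth satisfies $0<h\to0$ and $nh\to\infty$.
- $K$ is a bounded Borel function, not necessarily nonnegative, with $\int K=1$, $\int uK=0$, $\int u^2|K|<\infty$, and $uK(u)\to0$ as $|u|\to\infty$.
- At the fixed point $(x,y)$ we have $f(y)>0$ and $\psi(x)>0$. Further, $f''$ is continuous at $y$, $\psi''$ is continuous at $x$, and the first partial derivatives of $\beta$ are continuous at $(x,y)$.

Omitted arguments are $x$, $y$ or $(x,y)$. Write $k_2=\frac12\int u^2K$, $L_2=\int K^2$, and $\sigma^2$ for variance. Put

$$U_i=h^{-1}K\Big(\frac{Y_i-y}{h}\Big),\qquad V_i=h^{-1}K\Big(\frac{X_i-x}{h}\Big),$$

and let $(U,V)$ denote a generic pair. The sample means of the $U_i$ and $V_i$ are $\hat f$ and $\hat\psi$. The estimator is

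$$\hat f_R=\psi\hat f/\hat\psi ,$$

taken to be $0$ when $\hat\psi=0$. The formulas in question are

$$E\hat f_R=f+h^2k_2\,(f''-f\psi''/\psi)+o(h^2),\tag{1.1}$$

$$\sigma^2(\hat f_R)=\sigma^2(\hat f)+A+O(h/n),\tag{1.2}$$

where

$$A=\frac{f^2}{n}\left\{-\frac{2(\beta-f\psi)}{f\psi}+\frac{\psi'\int uK^2-\psi^2}{\psi^2}+\frac{L_2}{h\psi}\right\}.$$

Display (1.5) of AS shows the bias coefficient as $f'-\psi''/\psi$, with remainder $O(h^2)$. The correct coefficient is the one in (1.1). In any case, (1.1) implies the printed form.

Two quantities enter the remainders. Fix $\eta>0$ so small that $f''$, $\psi''$ and the first partial derivatives of $\beta$ are bounded when each coordinate is within $\eta$ of $(x,y)$. The contribution of distant observations is

$$\tau=E\big(|U|;\,|Y-y|>\eta\big)+E\big(|V|;\,|X-x|>\eta\big).$$

Since $\tau\le 2\eta^{-1}\sup_{|u|>\eta/h}|uK(u)|$, we have $\tau\to0$.

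Next let $a=EU$ and $b=EV$. Lemma 1.1 below gives $b>0$ for large $n$, and we set

$$\theta=\psi a/b,\qquad \delta=\hat\psi/b-1,\qquad B=\{\delta<-\tfrac12\}.$$

Let $T$ be $\hat f_R$ itself, or any random variable equal to $\hat f_R$ outside $B$. The contribution of small denominators is

$$\rho=E\big((T-\theta)^2;\,B\big).$$

### 1.2 MEAN AND VARIANCE

**1.1 LEMMA**

*We have*

$$a=f+h^2k_2f''+o(h^2)+O(\tau),\tag{1.3}$$

$$n\,\sigma^2(\hat f)=h^{-1}fL_2+f'\!\int uK^2-f^2+O(h+\tau/h),\tag{1.4}$$

$$n\operatorname{Cov}(\hat f,\hat\psi)=\beta-f\psi+O(h+\tau/h).\tag{1.5}$$

*The first two relations also hold with $b,\psi,\hat\psi$ in place of $a,f,\hat f$.*

PROOF. Replace $U$ by $0$ when $|Y-y|>\eta$, and $V$ by $0$ when $|X-x|>\eta$. Since $hU$ and $hV$ are bounded, this changes $EU$, $hEU^2$ and $hE(UV)$ by $O(\tau)$.

With $I=[-\eta/h,\eta/h]$, the modified $EU$ and $hEU^2$ are the cases $p=1,2$ of

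$$\int_I K^p(u)f(y+hu)\,du=f\!\int K^p+hf'\!\int uK^p+\tfrac12h^2f''\!\int u^2K^p+o(h^2).$$

This is Taylor's formula with dominated convergence. The integrals on the right may be taken over the whole line because, for $j=0,1,2$,

$$\int_{I^c}|hu|^j|K|^p\le Ch^2\int_{I^c}u^2|K|=o(h^2).$$

On $I\times I$ we have $\beta(x+hu,y+hv)=\beta+O(h|u|+h|v|)$. Hence the modified $E(UV)$ is

$$\iint_{I\times I}K(u)K(v)\,\beta(x+hu,y+hv)\,du\,dv=\beta+O(h).$$

The same calculations apply to $V$. Finally, $n\sigma^2(\hat f)=EU^2-a^2$ and $n\operatorname{Cov}(\hat f,\hat\psi)=E(UV)-ab$. ∎

**1.2 LEMMA**

*Let $(s_i,d_i)$, $i=1,\dots,n$, be i.i.d. centred pairs with $Es_i^2\le M$, $Ed_i^2\le M$ and $|d_i|\le M$, where $t=M/n\le1$. Let $S$ and $\delta$ be their sample means, and $B=\{\delta<-\frac12\}$. Put $W=S/(1+\delta)$ outside $B$ and $W=0$ on $B$. Then*

$$|EW+E(S\delta)|\le16t^{3/2},\qquad |EW^2-ES^2|\le34t^2,\qquad P(B)\le64t^2.\tag{1.6}$$

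PROOF. Let $q(z)=(1+z)^{-1}$ for $z\ge-\frac12$, and $q(z)=0$ otherwise. For every real $z$,

$$|q(z)^k-(1-kz)|\le8z^2,\qquad k=1,2.\tag{1.7}$$

Indeed, for $z\ge-\frac12$ the left side is $z^2q$ when $k=1$ and $z^2(q^2+2q)$ when $k=2$, and $0<q\le2$. For $z<-\frac12$ it is $1+k|z|\le4z^2+4z^2$.

When a product of centred sample means is expanded, every term in which some index occurs only once has mean zero. Therefore

$$|E(S^2\delta)|=n^{-2}|E(s_1^2d_1)|\le t^2,$$

$$E(S^2\delta^2)\le n^{-3}E(s_1^2d_1^2)+3n^{-2}Es_1^2\,Ed_1^2\le4t^2.$$

Now $W=Sq(\delta)$. Multiplying (1.7) at $z=\delta$ by $|S|^k$ and taking expectations gives

$$|EW+E(S\delta)|\le8E(|S|\delta^2)\le8\{E(S^2\delta^2)\,E\delta^2\}^{1/2}\le16t^{3/2},$$

$$|EW^2-ES^2|\le2|E(S^2\delta)|+8E(S^2\delta^2)\le34t^2.$$

The case $s_i=d_i$ of the fourth moment bound gives $P(B)\le16E\delta^4\le64t^2$. ∎

These two lemmas give the main result.

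**1.1 THEOREM**

*Under the assumptions of subsection 1.1, let $T$ be $\hat f_R$ or any random variable equal to it outside $B$. If $\rho=\infty$, then $ET^2=\infty$. Otherwise,*

$$ET=f+h^2k_2\Big(f''-\frac{f\psi''}{\psi}\Big)+\frac{fL_2}{nh\psi}+o\Big(h^2+\frac1{nh}\Big)+O\Big(\tau+\frac{\sqrt\rho}{nh}\Big),\tag{1.8}$$

$$\sigma^2(T)=\sigma^2(\hat f)+A+\rho\{1+o(1)\}+O\Big(\frac hn+\frac{\tau}{nh}+\frac1{(nh)^2}\Big).\tag{1.9}$$

PROOF. The assertion for $\rho=\infty$ is immediate. Suppose $\rho<\infty$, and take

$$s_i=\frac\psi b\Big(U_i-\frac abV_i\Big),\qquad d_i=\frac{V_i}b-1.$$

By Lemma 1.1 and the boundedness of $K$, Lemma 1.2 applies for large $n$ with $M=C/h$, that is, with $t=C/(nh)$. Outside $B$ we have $\hat f_R-\theta=S/(1+\delta)$. Thus

$$T-\theta=W+D,\qquad D=(T-\theta)1_B,\qquad WD=0.$$

By the Cauchy–Schwarz inequality, $|ED|\le\{\rho P(B)\}^{1/2}\le8t\sqrt\rho$ and $|E(S\delta)|\le t$. So (1.6) gives $EW=O(t)$ and

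$$ET=\theta-E(S\delta)+O(t^{3/2}+t\sqrt\rho),\tag{1.10}$$

$$\sigma^2(T)=EW^2+\rho-(EW+ED)^2=ES^2+\rho+O\{t^2(1+\rho)\}.\tag{1.11}$$

It remains to substitute from Lemma 1.1. For the mean,

$$\theta=f+h^2k_2(f''-f\psi''/\psi)+o(h^2)+O(\tau),$$

$$-E(S\delta)=\frac{\psi}{b^2}\Big\{\frac ab\,\sigma^2(\hat\psi)-\operatorname{Cov}(\hat f,\hat\psi)\Big\}=\frac{fL_2}{nh\psi}+o(t).$$

With (1.10), these prove (1.8).

For the variance, $S=(\psi/b)\hat f-(\psi a/b^2)\hat\psi$. The two coefficients differ from $1$ and $f/\psi$ by $O(h^2+\tau)$, and the variances and covariance of $\hat f,\hat\psi$ are $O(t)$. Hence

$$\begin{aligned}ES^2&=\sigma^2(\hat f)-2\frac f\psi\operatorname{Cov}(\hat f,\hat\psi)+\frac{f^2}{\psi^2}\sigma^2(\hat\psi)+O\{t(h^2+\tau)\}\\&=\sigma^2(\hat f)+A+O\{t(h^2+\tau)\}.\end{aligned}$$

With (1.11), this proves (1.9). ∎

**1.1 COROLLARY (THE FORMULAS OF AS)**

*Suppose $\tau=o(h^2)$. Then (1.1) and (1.2) both hold for $T$, and in particular for $T=\hat f_R$, if and only if*

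$$nh^3\to\infty\quad\text{and}\quad\rho=O(h/n).$$

*If only $\tau=O(h^2)$, and the remainder in (1.1) is read as $O(h^2)$, the same is true with $\liminf nh^3>0$ in place of $nh^3\to\infty$.*

PROOF. Note that $(nh)^{-1}=h^2/(nh^3)$ and $(nh)^{-2}=(h/n)/(nh^3)$. Sufficiency is then read off from (1.8) and (1.9).

Conversely, (1.2) and (1.9) force $\rho\to0$. Since $fL_2/\psi>0$, comparing (1.1) with (1.8) gives $(nh)^{-1}=o(h^2)$, or $O(h^2)$ in the second version. This is the condition on $nh^3$. Returning to (1.9), we get $\rho=O(h/n)$. ∎

**1.1 REMARK**

AS discard terms of order $(nh)^{-3/2}$. The term $(nh)^{-2}$ in (1.9) is smaller, so under their convention the variance formula needs no condition on $nh^3$. The term $fL_2/(nh\psi)$ in (1.8) is larger and cannot be discarded on that ground. It is negligible against $h^2$ for the usual choice $h\asymp n^{-1/5}$.

## 2. THE SIZE OF THE REMAINDERS

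Theorem 1.1 is now proved. This section examines the conditions on $\tau$ and $\rho$ in Corollary 1.1.

### 2.1 SUFFICIENT CONDITIONS

**2.1 LEMMA**

*If $f$ and $\psi$ are bounded, or if $u^3K(u)\to0$ as $|u|\to\infty$, then $\tau=o(h^2)$. For $K\ge0$, the condition $\tau=o(h^2)$ is equivalent to the pair of expansions*

$$E\hat f=f+h^2k_2f''+o(h^2),\qquad E\hat\psi=\psi+h^2k_2\psi''+o(h^2).$$

PROOF. In the first case, $\tau\le C\int_{I^c}|K|=o(h^2)$. In the second, $\tau\le2h^2\eta^{-3}\sup_{I^c}|u^3K(u)|=o(h^2)$. For the last assertion, the proof of Lemma 1.1 gives

$$a=f+h^2k_2f''+E(U;\,|Y-y|>\eta)+o(h^2),\tag{2.1}$$

and likewise for $b$. When $K\ge0$, the two tail terms are nonnegative and sum to $\tau$. ∎

For nonnegative kernels, then, the tail condition says only that the ordinary bias expansions, from which AS start, are valid.

**2.1 THEOREM**

*In addition to the assumptions of subsection 1.1, let $nh^3\to\infty$. Then (1.1) and (1.2) hold in each of the following cases.*

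1. *$T=\hat f_R\,1\{\hat\psi\ge b/2\}$, with any admissible $K$, provided $\tau=o(h^2)$.*
2. *$T=\hat f_R$, with the uniform kernel.*
3. *$T=\hat f_R$, with the standard normal kernel, provided $Ee^{\gamma X^2}<\infty$ for some $\gamma>0$.*

The estimator in case 1 is a statistic, because $b$ is determined by the known density $\psi$.

PROOF. In cases 2 and 3, Lemma 2.1 gives $\tau=o(h^2)$. It therefore suffices to show that $\rho=O(h/n)$ in each case. In case 1, $\rho=\theta^2P(B)=O((nh)^{-2})=O(h/n)$.

In cases 2 and 3 we have $V\ge0$, so the standard lower tail bound applies (see Maurer (2003)). We recall its proof. For $\lambda>0$,

$$Ee^{-\lambda V}\le1-\lambda b+\tfrac12\lambda^2EV^2\le\exp(-\lambda b+\tfrac12\lambda^2EV^2).$$

Markov's inequality with $\lambda=b/(2EV^2)$ then gives, for some $c>0$ and all large $n$,

$$P(B)\le\exp\{-nb^2/(8EV^2)\}\le e^{-cnh}.$$

Eventually $h\ge n^{-1/3}$, and $\rho^2\le P(B)\,E(\hat f_R-\theta)^4$. So it is enough to prove $E\hat f_R^4=O(n^4)$. For the uniform kernel this follows from $0\le\hat f_R\le n\psi$.

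For the normal kernel, put $R=\min_i|X_i-x|$. Then $0\le\hat f_R\le n\psi\exp(R^2/2h^2)$. There is a $c'>0$ such that

$$P(|X-x|>r)\le e^{-c'r^2}\quad\text{for all } r>0.$$

For small $r$ this follows from $P(|X-x|\le r)\ge\psi r$. For large $r$ it follows from Markov's inequality, and for intermediate $r$ from monotonicity, after decreasing $c'$. Hence $P(R^2>z)\le e^{-c'nz}$. Since $nh^2\to\infty$, for large $n$ we obtain

$$E\hat f_R^4\le(n\psi)^4\,Ee^{2R^2/h^2}\le(n\psi)^4\Big(1-\frac2{c'nh^2}\Big)^{-1}=O(n^4).\qquad∎$$

Cases 2 and 3 treat the two kernels named in AS. Case 3 includes their example with normal marginals.

### 2.2 COUNTEREXAMPLES

Each example below satisfies all the assumptions of subsection 1.1.

**2.1 REMARK (SMALL DENOMINATORS)**

Let $Y$ be standard normal and independent of $X$, and let $K\ge0$. Then $E\hat f_R=\psi a\,E(\hat\psi^{-1};\,\hat\psi>0)$, with $a>0$.

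Take $X$ standard normal and $K(u)=\frac34(1-u^2)_+$. Consider the event that $X_1$ is the only $X_i$ in $(x-h,x+h)$. Its contribution to the last expectation is at least a positive multiple of $\int_{-1}^1(1-u^2)^{-1}du=\infty$.

Alternatively, take $X$ Cauchy and $K$ standard normal. Then $\hat\psi^{-1}\ge h\exp(R^2/2h^2)$, while $P(R>r)\ge(c/r)^n$ for large $r$.

In both cases $E\hat f_R=\infty$ for every $n$ and $h$, although $\tau=o(h^2)$.

**2.2 REMARK (DISTANT OBSERVATIONS)**

This example uses a kernel with narrow spikes, as in Skorski (2019). Let $K$ be proportional to

$$1\{|u|\le1\}+\sum_{j\ge2}4^{-j}\,1\big\{\,\big||u|-2^j\big|\le2^{-j}\big\}.$$

Let $f(v)$ be proportional to $|v-1|^{-3/4}$ on $[-1,2]$, and let $X$ be an independent standard normal variate. Take $y=0$, $\eta=\frac12$, and $h=2^{-j}$ with $j=\lfloor\frac15\log_2n\rfloor$.

For large $n$, the event $|Y-1|\le h^2$ has probability proportional to $h^{1/2}$, and $U\ge ch$ on it. By (2.1), $a-f\ge c'h^{3/2}$ for large $n$. Since $\psi$ is bounded, $b=\psi+O(h^2)$. Thus $\theta-f\ge c''h^{3/2}$ for some $c''>0$.

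For $T=\hat f_R1_{B^c}$, relation (1.10) gives $ET=\theta+O(h^4)$. Also $\hat f_R\ge T$. So neither estimator has bias $O(h^2)$, although $nh^3\to\infty$.

---

**KEY WORDS.** Ratio estimator; kernel density estimation; concomitant variate; moment expansion.

**ABSTRACT.** The bias and variance formulas of Ahmad and Singh (1985) for a ratio type kernel density estimator are false as literally stated. Under their hypotheses and $nh\to\infty$, we give a short elementary proof of corrected expansions, with remainders for distant observations and small denominators. Under a tail condition, satisfied for bounded marginal densities, the original variance formula and the bias formula (with corrected coefficient and remainder $o(h^2)$) both hold exactly when $nh^3\to\infty$ and small denominators contribute $O(h/n)$ to the second moment.
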